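# The exact cost of suppressing ferromagnetism on Erdős–Rényi random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ising model on a typical Erdős–Rényi graph of mean degree $c$ is ferromagnetic when $c\tanh\beta J>1$, but rare samples remain unmagnetized. We determine how rare they are. For every fixed $c$ and positive temperature in the ferromagnetic phase, we prove a lower bound on the relative entropy per node of any graph ensemble without spontaneous magnetization, and we construct an ensemble that attains it. The optimal value is the minimum of an explicit functional over the nontrivial solutions of a distributional equation on the half-line. Suppressing the order through the degree distribution alone is always strictly more costly, by a factor that tends to $\cosh^2\beta J$ as $c$ decreases to its critical value. The same formula gives the lower-tail rate of the non-backtracking spectral radius at every level strictly between $1$ and $c$.

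## I. Introduction

Sparse random graphs are a natural setting for studying how the architecture of a system controls its collective behavior. The ferromagnetic Ising model is the standard example. On a random graph with a prescribed degree distribution, its critical temperature is fixed by the first two moments of the degrees [1, 2]. The rigorous theory rests on the solution of the model on general trees [3] and on the locally tree-like structure of the graph [4].

Rare samples can behave very differently from typical ones. Metz and Pérez Castillo [5] biased the Erdős–Rényi (ER) ensemble by the number of degrees lying in an interval, and found a first-order transition to a phase with condensed degrees. Guzmán-González, Pérez Castillo and Metz [6] studied the Ising model on these graphs with the replica method. They showed that the bias can lower the critical temperature and turn a ferromagnet into a paramagnet. This raises the question of how far their construction can be improved. Among all ways of deforming the ER ensemble, which is the least improbable one that destroys the order?

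At zero temperature the question concerns the absence of a giant component, whose large deviations are known [7–9]. At positive temperature the order must disappear even though the giant component may survive. Bordenave and Caputo [10] proved a large deviation principle for the local structure of ER graphs, which is one of our tools. Its rate function is defined on laws of infinite trees, and the absence of magnetization involves all depths of the tree, so it leaves the optimization unsolved. The annealed Ising model also selects atypical graphs [11], but it weights them by their partition function. Cavity methods for large deviations were proposed heuristically in [12], and belief propagation formulas have been proved for lower tails of local counts [13]. To our knowledge, the rate studied here had not been computed at any positive temperature.

Here we solve the optimization problem. We prove a lower bound valid for all ensembles and construct a random tree that attains it. We then show that a constraint on the degrees alone is never optimal. In fact, the optimal graphs are unmagnetized although their degree distribution, inserted in the usual criterion, predicts ferromagnetism.

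Section II defines the cost of an ensemble. Section III states the results for the Ising model, and section IV gives their spectral counterpart. Section V lists open problems. The proofs occupy five appendices.

## II. Atypical ensembles and their cost

Let $\mathbb P$ be the ER law on graphs with $N$ labeled nodes, in which each edge is present independently with probability $c/N$. An *ensemble* is any sequence $P_N$ of laws on such graphs. Its *cost* is

$$
\mathcal C=\liminf_{N\to\infty}\frac1N D(P_N\Vert\mathbb P),
$$

where $D$ is the relative entropy. Conditioning on an event of probability $e^{-aN+o(N)}$ has cost $a$. Conversely, every event $\mathcal E$ obeys

$$
P_N(\mathcal E)\ln\frac1{\mathbb P(\mathcal E)}\le D(P_N\Vert\mathbb P)+\ln2. \tag{1}
$$

We use the following results of Bordenave and Caputo [10, Theorems 1.3 and 1.8, Lemma 5.10]. Under $\mathbb P$, the empirical distribution of rooted neighborhoods satisfies a large deviation principle in the local weak topology, with speed $N$ and a good rate function $I_c$.

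To describe $I_c$, let $\rho$ be a unimodular law on rooted trees whose root degree $k$ has mean $d>0$ and satisfies $\mathbb E_\rho\, k\ln k<\infty$. Let $\pi$ be the law of the two rooted trees on either side of a typical edge. A subscript $L$ denotes truncation at depth $L$. Then $I_c(\rho)$ is the increasing limit of

$$
I^{(L)}=\frac{c+d}2-\frac d2\ln(cd)-H(\rho_L)+\frac d2H(\pi_{L-1})+\sum_s\mathbb E_\rho\ln k_s!\,. \tag{2}
$$

The Shannon entropies $H$ are finite, and $k_s$ counts the children of the root whose subtree of depth $L-1$ is $s$. Moreover, $I_c(\rho)=I^{(L)}$ when $\rho$ is the unimodular Galton–Watson tree built from $\rho_L$.

In particular [10, Corollary 1.10], a degree distribution $p$ with mean $d$ has the good rate function

$$
\begin{aligned}
\mathcal D(p)&=D(p\Vert\mathrm{Po}(d))+\tfrac12\left[c-d+d\ln(d/c)\right]\\
&=\sum_kp(k)\ln[p(k)k!]+\frac{c+d}2-\frac d2\ln(cd).
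\end{aligned} \tag{3}
$$

By Eq. (1), an ensemble whose degree distribution converges in probability to $p$ costs at least $\mathcal D(p)$.

## III. Ising model on atypical random graphs

### A. Model definitions and the optimal cost

On a graph $G$ with edge set $E$, the spins $\sigma_i=\pm1$ have energy $-J\sum_{ij\in E}\sigma_i\sigma_j-h\sum_i\sigma_i$. We fix $J>0$ and an inverse temperature $0<\beta<\infty$, and write

$$
t=\tanh\beta J,\qquad c_*=1/t .
$$

The magnetization and the zero-field susceptibility are

$$
m_G(h)=\frac1N\sum_i\langle\sigma_i\rangle,\qquad \chi_G=\frac1N\sum_{i,j}\langle\sigma_i\sigma_j\rangle_{h=0}.
$$

An ensemble is *unmagnetized* if $\lim_{h\downarrow0}\limsup_N\mathbb E_{P_N}m_G(h)=0$.

Given a probability law $Q$ on $[0,\infty)$, draw $k\sim\mathrm{Po}(c)$ and independent $x_1,\dots,x_k$ from $Q$. Set

$$
S=\sum_lx_l,\qquad U=t\sum_{l<l'}x_lx_{l'},\qquad V=\mathbb E\,e^{-U},\qquad d=c\iint e^{-xy}\,Q(dx)Q(dy).
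$$

The central object is the distributional equation

$$
\int f\,dQ=\frac1V\,\mathbb E\left[e^{-U}f(tS)\right]\quad\text{for all bounded continuous }f. \tag{4}
$$

Let $\mathcal S$ be the set of its solutions $Q\ne\delta_0$ with all moments finite, and define

$$
\Phi(Q)=-\ln V-\frac{c-d}2,\qquad \Psi(c,t)=\min_{Q\in\mathcal S}\Phi(Q). \tag{5}
$$

**Theorem 1.** *Let $c>c_*$. Then $\mathcal S$ is nonempty and the minimum in Eq. (5) is attained. Moreover:*

*(a) Every unmagnetized ensemble costs at least $\Psi(c,t)$.*

*(b) Some unmagnetized ensemble costs exactly $\Psi(c,t)$.*

*(c) The probability of a bounded susceptibility satisfies*

$$
\lim_{K\to\infty}\liminf_{N\to\infty}\frac{\ln\mathbb P(\chi_G\le K)}N=\lim_{K\to\infty}\limsup_{N\to\infty}\frac{\ln\mathbb P(\chi_G\le K)}N=-\Psi(c,t).
$$

The optimal ensemble has a simple local description. Each branch of the tree carries a number $r$, proportional to its linear response to a distant boundary field. An edge joining branches with responses $r$ and $r'$ is suppressed by the factor $e^{-rr'}$. Without that factor, Eq. (4) would be the fixed-point equation of the smoothing transformation [14].

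### B. Comparison with constraints on the degrees

When the weight of a graph depends only on its degrees, as in [5, 6], the criterion for the absence of order is [1, 2, 4, 6]

$$
\sum_kk(k-1)p(k)\le c_*\sum_kk\,p(k). \tag{6}
$$

Let $\Psi_{\rm deg}$ be the infimum of $\mathcal D(p)$ subject to Eq. (6). It bounds from below the cost of every ensemble whose limiting degree distribution meets this criterion. This includes the paramagnetic ensembles of [6], whatever the interval and the bias.

The simplest admissible choice is to dilute the graph to mean degree $c_*$, which costs

$$
\Psi_0=\tfrac12\left[c-c_*-c_*\ln(c/c_*)\right].
$$

**Theorem 2.** *For every $c>c_*$,*

$$
(1-t)\,\Psi_0\le\Psi<\Psi_{\rm deg}\le\Psi_0 .
$$

*As $c\downarrow c_*$ at fixed temperature, $\Psi\sim(1-t)\Psi_0$ and $\Psi_{\rm deg}\sim\Psi_0/(1+t)$. Hence*

$$
\lim_{c\downarrow c_*}\frac{\Psi_{\rm deg}}{\Psi}=\cosh^2\beta J .
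$$

Near the critical line, therefore, the best degree distribution improves on plain dilution by less than a factor of two. The further gain from correlations between nodes becomes arbitrarily large at low temperature.

## IV. Spectral properties of atypical random graphs

The non-backtracking matrix $B$ is indexed by directed edges. Its entry $B_{ee'}$ equals one if $e'$ starts where $e$ ends and is not the reverse of $e$, and equals zero otherwise. Let $\lambda(G)$ be its spectral radius, with $\lambda=0$ for the empty graph.

For $c>1$, a typical ER graph has $\lambda(G)=c+o(1)$ [15]. The extreme adjacency eigenvalues and their tails are governed by the largest degrees [16]. Lowering $\lambda(G)$, in contrast, has a cost proportional to $N$.

**Theorem 3.** *For $1<b<c$,*

$$
\lim_{N\to\infty}\frac1N\ln\mathbb P\big(\lambda(G)\le b\big)=-\Psi(c,1/b).
$$

## V. Final remarks

Condensation of degrees is one way in which a rare ER graph can lose its magnetic order. We have found the smallest cost of any such mechanism, and shown that reaching it requires more than a change of the degree distribution.

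We have not proved that $\mathcal S$ has a single element, which is why Eq. (5) contains a minimum. Two minimizers with different mean degrees would signal a first-order structural transition among the optimal graphs, analogous to that of [5, 6]. Whether this occurs is open. It would also be interesting to treat the Potts model, whose discontinuous transition is not determined by a linear response.

## Appendix A: Path sums and deletion of edges

Throughout, $N$ is large. The empty graph has probability at least $e^{-cN}$. We call an event *negligible* if its probability is $O(e^{-(c+1)N})$, and we fix $M$ so that $|E|>MN$ is negligible.

Paths are self-avoiding. For $0<u<1$, let $X_u(G)=\sum_\gamma u^{|\gamma|}$, summed over unoriented paths with at least one edge. Define

$$
F^+=\sup_K\limsup_N\frac1N\ln\mathbb P(X_t\le KN),
$$

and define $F^-$ in the same way with $\liminf$. Appendices B and C prove that $F^\pm=-\Psi$.

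We use two classical facts. By Griffiths' inequalities [17], correlations at $h\ge0$ are nonnegative and increase with the couplings and fields. By Fisher's bound [18], $\langle\sigma_i\sigma_j\rangle_{h=0}$ is at most the sum of $t^{|\gamma|}$ over paths from $i$ to $j$. Thus

$$
\chi_G\le1+2X_t/N. \tag{A1}
$$

**Lemma 1.** *Given $A,\eta>0$ and $L\ge1$, there are $\delta>0$ and $R$ such that each of the following has probability at least $1-e^{-AN}$.*

*(i) Every set of at most $\delta N$ nodes meets at most $\eta N$ edges.*

*(ii) For all but $\eta N$ nodes, the ball of radius $L$ is a tree with at most $R$ nodes.*

*Proof.* By a union bound and Chernoff's bound, (i) fails with probability at most $2^N(ec\delta/\eta)^{\eta N}$.

For (ii), apply (i) $L$ times. This gives $\delta'$ such that the $L$-neighborhood of any $\delta'N$ nodes has at most $\eta N$ nodes. Consider the set consisting of the nodes of degree above $\Delta$ and the nodes of a maximal family of disjoint cycles of length at most $2L+1$.

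For large $\Delta$, Chernoff's bound on $|E|$ shows that the first part has at most $\delta'N/2$ nodes with the required probability. The same holds for the second part, since $j$ disjoint short cycles occur with probability at most $C^j/j!$, where $C=C(c,L)$. A ball of radius $L$ avoiding this set is a tree of bounded size. ∎

**Lemma 2.** *Let $\eta\le c$, and let a map $G\mapsto G'$ delete at most $\eta N$ edges. The preimages of any $G'$ have total probability at most $e^{\omega(\eta)N}\mathbb P(G')$, where $\omega(\eta)=\eta\ln(ec/\eta)$.*

*Proof.* Adding an edge multiplies the probability by at most $2c/N$. The total factor is therefore at most $\sum_{j\le\eta N}(cN)^j/j!\le e^{\omega(\eta)N}$. ∎

We next use a finite-size criterion in the spirit of [19]. Give a walk of length $n$ the weight $u^n$. A node $v$ is *$(u,R)$-screened* if there is a set $\Pi$ of non-backtracking walks from $v$ such that:

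- the total weight of $\Pi$ is at most $1/2$;
- at most $R$ non-backtracking walks from $v$ have no initial segment in $\Pi$.

Here $R$ is a positive integer, and a walk counts as an initial segment of itself. Screening survives deleting edges and decreasing $u$. Isolated nodes are screened. Let $\mathcal A(u,R,\delta)$ be the event that all but at most $\delta N$ nodes are $(u,R)$-screened.

Suppose that every node is screened. Let $Y$ be the largest total weight of the non-backtracking walks of length at most $n$ from a single node. Then $Y\le R+Y/2$, so $Y\le2R$ for every $n$. Also, any such walk of length at least $R$ has an initial segment in $\Pi$ of length at most $R$. Iterating, on $\mathcal A(u,R,0)$ we have

$$
\sum_{\substack{\gamma\text{ non-backtracking from }v\\ |\gamma|\ge jR}}u^{|\gamma|}\le2^{1-j}R\qquad\text{for all }v\text{ and }j\ge0. \tag{A2}
$$

In particular, $X_u\le RN$ and $\lambda(G)\le1/u$.

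**Lemma 3.** *For every $\epsilon>0$ there are $\delta>0$ and $t'<t$ such that, for all fixed $u,R,K$,*

$$
\mathbb P(\mathcal A(u,R,\delta))\le e^{\epsilon N}\,\mathbb P(\mathcal A(u,R,0)), \tag{A3}
$$

$$
\mathbb P(X_{t'}\le KN)\le e^{\epsilon N}\,\mathbb P(X_t\le3KN). \tag{A4}
$$

*Consequently,*

$$
\mathbb P(\mathcal A(t',R,\delta))\le e^{2\epsilon N}\,\mathbb P(X_t\le3RN). \tag{A5}
$$

*Proof.* The events on the right contain the empty graph, so negligible events can be discarded. For Eq. (A3), delete all edges at unscreened nodes and apply Lemmas 1(i) and 2.

For Eq. (A4), retain each edge independently with probability $t'/t$. The mean of $X_t$ after deletion is $X_{t'}(G)$. By Markov's inequality, some outcome has $X_t\le3KN$ and loses at most $3(1-t'/t)MN$ edges. Apply Lemma 2 with $t'$ close to $t$. ∎

**Lemma 4.** *Given $K$ and $\delta>0$, there is $R$ such that $\chi_G\le K$ implies $\mathcal A(t,R,\delta)$ outside a negligible event.*

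*Proof.* Take $L\ge4K/\delta$. By Markov's inequality and Lemma 1(ii), all but $\delta N$ nodes $v$ have $\sum_j\langle\sigma_v\sigma_j\rangle\le2K/\delta$ and an $L$-ball that is a tree with at most $R$ nodes. If $n_l$ counts its nodes at depth $l$, Griffiths' inequality gives $\sum_{l=1}^Lt^ln_l\le2K/\delta$. Some level therefore has $t^ln_l\le1/2$, and the paths to that level screen $v$. ∎

## Appendix B: Derivation of the distributional equation

We prove that

$$
F^+\le-\Phi(Q_0)\quad\text{for some }Q_0\in\mathcal S. \tag{B1}
$$

The method is to penalize the path sum and add one node, following the idea of [12, 20].

Fix $0<\xi\le1$ and put $s=\xi^2/t$. Let $\Xi_N=\mathbb E\,e^{-sX_t}\ge e^{-cN}$, and let $\mathbb P_N^\xi=e^{-sX_t}\mathbb P/\Xi_N$. Negligible events have probability $o(1)$ under $\mathbb P^\xi_N$. So does $X_t>KN$, where $K=(c+1)/s$.

### 1. Long paths carry little weight

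*For every $\alpha>0$ there is $L$ such that, with $\mathbb P^\xi_N$-probability tending to one, paths of length at least $L$ contribute at most $\alpha N$ to $X_t$.*

To prove this, choose $\eta$ with $\omega(\eta)<s\alpha/4$. By Eq. (A1) and Lemmas 1 and 4, there is $R$ with the following property. Outside a negligible event, a graph with $X_t\le KN$ can be turned into some $G'\in\mathcal A(t,R,0)$ by deleting at most $\eta N$ edges.

Choose $L=jR$ with $2^{-j}R\le\alpha/2$. If the long paths of $G$ contribute more than $\alpha N$, Eq. (A2) gives $X_t(G')\le X_t(G)-\alpha N/2$. By Lemma 2, these graphs $G$ have total $\mathbb P_N^\xi$-probability at most $e^{-s\alpha N/4}$.

### 2. Adding one node

Let $W_v$ be the sum of $t^{|\gamma|}$ over paths starting at $v$, including the trivial path. Put

$$
r_v=\xi W_v,\qquad Q_N=\frac1N\sum_v\delta_{r_v},\qquad d_N=\frac{2|E|}N.
$$

Since $\sum_vW_v=N+2X_t$, the pair $(Q_N,d_N)$ is tight under $\mathbb P_N^\xi$. Pass to a subsequence along which $\Xi_{N+1}/\Xi_N$ tends to its upper limit and $(Q_N,d_N)$ converges in law to a random pair $(Q,\bar d)$.

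An ER graph on $N+1$ nodes, restricted to its first $N$ nodes, has edge probability $c/(N+1)$. Its density with respect to $\mathbb P$ is

$$
\Lambda_N=\Big(\frac N{N+1}\Big)^{|E|}\Big(\frac{1-c/(N+1)}{1-c/N}\Big)^{\binom N2-|E|}.
$$

This is uniformly bounded, and equals $e^{(c-d_N)/2+o(1)}$ for bounded $d_N$.

Draw $G$ from $\mathbb P^\xi_N$, and form $G^+$ by joining a new node to each old node independently with probability $c/(N+1)$. With $\Delta X=X_t(G^+)-X_t(G)$, every observable $O$ satisfies

$$
\frac{\Xi_{N+1}}{\Xi_N}\,\mathbb E^\xi_{N+1}O=\mathbb E\left[\Lambda_Ne^{-s\Delta X}O(G^+)\right]. \tag{B2}
$$

Let $x_1,\dots,x_k$ be the values of $r$, computed in $G$, at the neighbors of the new node. Given $G$, they are within total variation distance $o(1)$ of a $\mathrm{Po}(c)$ number of independent samples from $Q_N$. The new node has exactly $r_{N+1}=\xi+tS$.

A new path either ends at the new node or joins two disjoint paths starting at its neighbors. For fixed $L$, Lemma 1(ii) shows that these neighbors are at mutual distance greater than $2L$ with probability tending to one. In that case, two paths from different neighbors can intersect only if one has length at least $L$. By subsection 1 and tightness of the $x_l$, the weight of intersecting pairs tends to zero in probability. Hence

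$$
s\Delta X-U_\xi\to0\ \text{ in probability},\qquad U_\xi=\xi S+U .
$$

The old values $W_v$ increase by at most $2\Delta X$ in total, and $\Delta X$ is tight. Thus the change in $(Q_N,d_N)$ from $G$ to $G^+$ tends to zero in probability.

Let $f$ and $\varphi$ be bounded and continuous. By exchangeability of the nodes, the observable

$$
O=\Big[f(r_{N+1})-\int f\,dQ_{N+1}\Big]\varphi(Q_{N+1},d_{N+1})
$$

has mean zero under $\mathbb P^\xi_{N+1}$. Pass to the limit in Eq. (B2). As $\varphi$ is arbitrary, a countable determining family of functions $f$ shows that $Q$ almost surely solves

$$
\int f\,dQ=\frac1{V_\xi}\mathbb E\left[e^{-U_\xi}f(\xi+tS)\right],\qquad V_\xi=\mathbb E\,e^{-U_\xi}. \tag{B3}
$$

Repeat the argument with $O=(k-d_{N+1})\varphi$, where $\varphi$ vanishes for large mean degree. The binomial variable $k$ is uniformly integrable, and we obtain

$$
\bar d=\frac{\mathbb E[ke^{-U_\xi}]}{V_\xi}=c\iint e^{-xy}Q(dx)Q(dy).
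$$

The second equality uses Eq. (B3), the identity $k\,\mathrm{Po}(c)(k)=c\,\mathrm{Po}(c)(k-1)$, and the fact that an extra point $x$ increases $U_\xi$ by $x(\xi+tS)$.

Finally, $O=1$ shows that $\Xi_{N+1}/\Xi_N$ tends to the mean of $V_\xi e^{(c-\bar d)/2}$. Some realization is at least as large as this mean. Hence there is a deterministic solution $Q_\xi$ of Eq. (B3) such that, for every $K'$,

$$
\ln V_\xi+\frac{c-d(Q_\xi)}2\ge\limsup_N\frac{\ln\Xi_N}N\ge\limsup_N\frac{\ln\mathbb P(X_t\le K'N)}N-\frac{\xi^2K'}t. \tag{B4}
$$

### 3. Removing the penalty

**Lemma 5.** *Fix $t$. Each moment $\mu_n=\int r^n\,dQ$ is bounded uniformly over $0\le\xi\le1$, bounded $c$, and solutions of Eq. (B3) with finite moments. For $\xi>0$, every solution has finite moments.*

*Proof.* The last statement follows from $U_\xi\ge\xi S$. For the first, fix $\kappa\in(t,1)$.

If $\max_lx_l\ge\kappa S$, then $(tS)^n\le(t/\kappa)^n\sum_lx_l^n$. Otherwise $U\ge t(1-\kappa)S^2/2$, so $e^{-U}(tS)^n\le C_n$. Since $V_\xi\ge e^{-c}$, Minkowski's inequality gives

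$$
\mu_n^{1/n}\le1+(e^cC_n)^{1/n}+(ce^c)^{1/n}\,\frac t\kappa\,\mu_n^{1/n}.
$$

The last coefficient is below one for large $n$. ∎

Along a sequence $\xi\to0$, the laws $Q_\xi$ therefore converge to a solution $Q_0$ of Eq. (4) with finite moments, and $V_\xi\to V(Q_0)$. It remains to exclude $Q_0=\delta_0$.

The function $\phi(z)=\int(1-e^{-zr})\,dQ_\xi$ is concave. It takes every value in $[0,1)$, because $r\ge\xi$. Equation (B3) yields

$$
V_\xi\,[1-\phi(z)]\le\mathbb E\,e^{-ztS}=e^{-c\phi(tz)}\le e^{-ct\phi(z)}.
$$

Choosing $\phi(z)=1-1/(ct)$ gives $V_\xi\le ct\,e^{1-ct}<1$. Since $V(\delta_0)=1$, we conclude that $Q_0\in\mathcal S$. Letting $\xi\to0$ and then $K'\to\infty$ in Eq. (B4) proves Eq. (B1).

## Appendix C: Construction of the optimal tree

Write $n_L$ for the number of nodes at depth $L$ in a rooted tree.

**Lemma 6.** *Let $\rho$ be a law on rooted trees under which $u^Ln_L\to0$ in probability for every $0<u<t$. Then $F^-\ge-I_c(\rho)$.*

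*Proof.* Take $\epsilon,\delta,t'$ from Lemma 3. For suitable $L$ and $R$, the law $\rho$ gives mass greater than $1-\delta$ to the event that the $L$-ball is a tree with at most $R$ nodes and $t'^Ln_L\le1/2$. This is an open condition on the law. A graph whose empirical law satisfies it belongs to $\mathcal A(t',R,\delta)$. The large deviation lower bound and Eq. (A5) give $F^-\ge-I_c(\rho)-2\epsilon$. ∎

### 1. The marked tree

Fix any $Q\in\mathcal S$ and give the root a mark $r\sim Q$. A node with mark $r$ receives children with marks $x_1,\dots,x_k$, drawn from the Poisson sample weighted by $e^{-U}/V$ and conditioned on $tS=r$. Continue independently, and call the resulting law $\rho$.

For a law $\tau$ on rooted trees, let $\mathrm{Poi}(c\tau)$ describe a root with a $\mathrm{Po}(c)$ number of independent subtrees of law $\tau$. Equation (4) says that

$$
\frac{d\rho}{d\,\mathrm{Poi}(c\rho)}=\frac{e^{-U}}V. \tag{C1}
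$$

Let $T_1,\dots,T_k$ be the subtrees of the root of $T$. Let $T\setminus T_l$ be the remaining tree, with root mark $t(S-x_l)$. Removing $T_l$ decreases $U$ by the product of the root marks of $T_l$ and $T\setminus T_l$. The Poisson identity used in appendix B therefore gives, for $f\ge0$,

$$
\mathbb E_\rho\sum_lf(T_l,T\setminus T_l)=c\iint f(T,T')\,e^{-r(T)r(T')}\rho(dT)\rho(dT'). \tag{C2}
$$

The measure on the right is symmetric. This is involution invariance, which is equivalent to unimodularity [21, Proposition 2.2]. The mean degree is $d$, and the edge law is $\pi=(c/d)e^{-rr'}\rho\otimes\rho$.

For independent $x,y\sim Q$, a special case of Eq. (C2) is

$$
\int rf(r)\,dQ=tc\,\mathbb E\left[xe^{-xy}f(y+tx)\right]. \tag{C3}
$$

Define the bounded, strictly positive function $w(z)=\int re^{-zr}dQ$. Equation (C3) with $f(r)=e^{-zr}$ reads $w(z)=tc\,\mathbb E[e^{-zy}w(y+tz)]$. Inserting this in Eq. (C2) gives, for all $f\ge0$,

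$$
\mathbb E_\rho\Big[w(r)\,t\sum_lf(T_l)\Big]=\mathbb E_\rho\left[w(r)f(T)\right]. \tag{C4}
$$

In particular, $\mathbb E_\rho[w(r)t^Ln_L]$ does not depend on $L$. So $\rho$ satisfies the hypothesis of Lemma 6.

### 2. The tree determines its marks

The rate $I_c$ concerns unmarked trees, so we must show that the marks carry no extra information. This property is called endogeny [22]. We use a stationary chain on trees, as in [23].

A node with positive mark has a child with positive mark, so its subtree is infinite. Below a zero mark grows a Galton–Watson tree with offspring law $\mathrm{Po}(cQ(\{0\}))$. Apply Eq. (C2) to the indicator of $r(T)>0=r(T')$. At most one child contributes, so

$$
Q(r>0)\ge c\,Q(\{0\})\,Q(r>0).
$$

Hence $cQ(\{0\})\le1$, and subtrees with zero mark are almost surely finite. The number $n_L^+$ of positive marks at depth $L$ is therefore determined by the unmarked tree.

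On trees with $r>0$, consider the Markov chain that moves from $T$ to $T_l$ with probability $tx_l/r$. By Eq. (C4), its transition operator $\mathsf P$ preserves the finite measure $\nu=rw(r)\rho$. We have $1/r\in L^1(\nu)$ and $\mathsf P^L(1/r)=t^Ln_L^+/r$. The mean ergodic theorem gives

$$
\frac1n\sum_{L<n}\frac{t^Ln_L^+}r\longrightarrow Z(T)\quad\text{in }L^1(\nu), \tag{C5}
$$

where $\mathsf PZ=Z$ and $\int Z\,d\nu>0$.

An integrable harmonic function of a stationary chain is almost surely constant along its steps. Thus $Z(T_l)=Z(T)$ for every child with positive mark. By Eq. (C1), on the event $k=2$ the pair $(T_1,T_2)$, in random order, has a law equivalent to $\rho\otimes\rho$. So $Z$ agrees on two independent trees with positive marks, and is a positive constant.

Equation (C5) now expresses $r$ as a function of the unmarked tree. The same holds for all other marks, because the laws of subtrees are absolutely continuous with respect to $\rho$. Equations (C1) and (C2) therefore remain valid for unmarked trees.

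### 3. The cost of the tree

Let $\tau$ be a law on trees of depth $L-1$ such that $-\ln\tau$ is integrable under a marginal of $\pi_{L-1}$. The law $\mathrm{Poi}(c\tau)$ gives a tree the probability $e^{-c}\prod_s(c\tau(s))^{k_s}/k_s!$. Equation (2) can thus be rewritten as

$$
I^{(L)}=D\big(\rho_L\Vert\mathrm{Poi}(c\tau)\big)-\frac d2D(\pi_{L-1}\Vert\tau\otimes\tau)-\frac{c-d}2-\frac d2\ln\frac dc . \tag{C6}
$$

By Eq. (C1), our root degree has all moments finite. We may take $\tau=\rho_{L-1}$, since $\pi\le(c/d)\rho\otimes\rho$ and $H(\rho_{L-1})<\infty$.

Relative entropies converge along increasing $\sigma$-fields. As $L\to\infty$, the two relative entropies in Eq. (C6) therefore tend to

$$
-\mathbb E_\rho U-\ln V\qquad\text{and}\qquad\ln(c/d)-\mathbb E_\pi[rr'],
$$

both finite. Equation (C2) gives $d\,\mathbb E_\pi[rr']=2\mathbb E_\rho U$, so these terms cancel and

$$
I_c(\rho)=\Phi(Q).
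$$

By Lemma 6, $F^-\ge-\Phi(Q)$ for every $Q\in\mathcal S$. Together with Eq. (B1), this shows that $Q_0$ minimizes $\Phi$ and that

$$
F^+=F^-=-\Psi. \tag{C7}
$$

## Appendix D: Proofs of Theorems 1 and 3

Put $g(\theta)=\operatorname{arctanh}(t\tanh\theta)$. On a finite tree, the magnetization of the root $v$ is $\tanh\theta_v$, where $\theta_i=\beta h+\sum_jg(\theta_j)$ and the sum runs over the children of $i$.

### 1. Theorem 1(a)

We use a finite-depth version of the argument of Lyons [3]. Take $\epsilon,\delta,t'$ from Lemma 3. Choose $t''\in(t',t)$ and $\kappa>0$ such that $g(\theta)\ge t''\theta$ on $[0,\kappa]$. Given $h>0$, choose $L$ with $\kappa(t'/t'')^L\le\beta h$.

Suppose that the $L$-ball of $v$ is a tree with at most $R$ nodes. Set $a_i=1$ at depth $L$, and $a_i=\min(1,t'\sum_ja_j)$ at smaller depths. For the model restricted to this ball, induction toward the root gives

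$$
\theta_i\ge\kappa\,(t'/t'')^{\operatorname{depth}(i)}a_i .
$$

If $a_v\le1/2$, consider the paths from $v$ stopped at the first node with $a_i=1$. Their total $t'$-weight is $a_v$, so $v$ is $(t',R)$-screened. Otherwise, Griffiths' inequality gives $\langle\sigma_v\rangle\ge\tanh(\kappa/2)$ in $G$. This bound does not depend on $h$.

Consider an unmagnetized ensemble of finite cost, along a subsequence realizing that cost. For small $h$, Markov's inequality shows that at most $\delta N/2$ nodes have $\langle\sigma_v\rangle\ge\tanh(\kappa/2)$, with $P_N$-probability at least $1-\epsilon/2$.

Fix this $h$ and the corresponding $L$. By Eq. (1) and Lemma 1(ii) with large $A$, there is $R$ such that at most $\delta N/2$ nodes fail the condition on the ball, again with $P_N$-probability at least $1-\epsilon/2$.

Hence $P_N(\mathcal A(t',R,\delta))\ge1-\epsilon$. Equations (1), (A5) and (C7) give $\mathcal C\ge(1-\epsilon)(\Psi-2\epsilon)$, and $\epsilon$ is arbitrary. ∎

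### 2. Theorem 1(b)

Build $\rho$ from a minimizer of $\Phi$. Condition the ER graph on its empirical neighborhood law lying within distance $\epsilon_N$ of $\rho$. If $\epsilon_N\to0$ slowly enough, the cost is at most $I_c(\rho)=\Psi$.

By Griffiths' inequality, fixing the spins at distance $L$ from a node to $+1$ can only increase its magnetization. Let $N\to\infty$, then $h\downarrow0$, then $L\to\infty$. This bounds the spontaneous magnetization by $\mathbb E_\rho\tanh\theta(T)$, where the limiting field obeys

$$
0\le\theta(T)=\sum_lg(\theta(T_l))\le\beta Jk .
$$

Equation (C4) with $f=\theta$ gives

$$
\mathbb E_\rho\Big[w(r)\sum_l\big(t\,\theta(T_l)-g(\theta(T_l))\big)\Big]=0 .
$$

Since $g(\theta)<t\theta$ for $\theta>0$, the fields vanish almost surely. The ensemble is unmagnetized, and by part (a) its cost equals $\Psi$. ∎

### 3. Theorem 1(c)

The lower bound on the probability follows from Eqs. (A1) and (C7). The upper bound follows from Lemma 4 and Eqs. (A5) and (C7). ∎

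### 4. Theorem 3

Set $t=1/b$ and fix $\epsilon>0$. By Eq. (A1), Lemma 4 and Eq. (A3), for every $K$ there is $R$ with

$$
\mathbb P(X_t\le KN)\le2e^{\epsilon N}\,\mathbb P(\mathcal A(t,R,0)).
$$

The last event implies $\lambda(G)\le b$ by Eq. (A2). With Eq. (C7), this proves the lower bound.

For the upper bound, take $t'$ from Lemma 3, and fix $t''\in(t',t)$ and $\eta>0$. Let $\lambda(G)\le b$. Outside a negligible event, Lemma 1(i) allows us to make all degrees at most a constant $\Delta$ by deleting at most $\eta N$ edges. This does not increase $\lambda$.

Let $B$ now be the non-backtracking matrix of the 2-core of the resulting graph, and put

$$
z_e=\ln\sum_{n\ge0}\big((t''B)^n\mathbf 1\big)_e .
$$

If $B_{ee'}=1$, then $z_{e'}-z_e\le\ln(1/t'')$. The non-backtracking random walk on the core preserves the uniform law on directed edges, so its mean increment of $z$ is zero. Its mean absolute increment is thus at most $2\ln(1/t'')$, and

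$$
\sum_{e,e'}B_{ee'}|z_{e'}-z_e|\le4\Delta MN\ln(1/t'').
$$

Divide the real line into intervals of length $\ell$ with a uniformly random offset. For a large constant $\ell$, some offset separates $z_e$ from $z_{e'}$ for at most $\eta N$ pairs with $B_{ee'}=1$. Delete the edge underlying $e'$ in each such pair.

Along any remaining non-backtracking walk in the core, $z$ stays in one interval. Since $t''Be^{z}\le e^{z}$ entrywise, each directed edge has at most $e^\ell(t'')^{-n}$ remaining continuations of length $n$.

The edges outside the core form a forest of bounded degree. Root its components and delete the edges in the least populated depth class modulo $\lceil1/\eta\rceil$. This removes at most $\eta N$ edges and leaves pieces of bounded size.

A path consists of at most one segment in the core and two segments in the forest. Since $t'<t''$, the final graph has $X_{t'}\le KN$ for a constant $K$. Lemma 2 and Eqs. (A4) and (C7) give

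$$
\limsup_N\frac1N\ln\mathbb P(\lambda(G)\le b)\le-\Psi+\epsilon+\omega(3\eta).
$$

Let $\epsilon,\eta\to0$. ∎

## Appendix E: Proof of Theorem 2

The choice $p=\mathrm{Po}(c_*)$ gives $\Psi_{\rm deg}\le\Psi_0$. Lemma 6, applied to the Galton–Watson tree with this offspring law, gives $0\le\Psi\le\Psi_0$. In particular, $\Psi\to0$ as $c\downarrow c_*$.

### 1. The explicit lower bound

Fix $t$, and let $Q$ and $\rho$ be optimal at $c$. For any $c'>c_*$, Lemma 6 and Eq. (2) give

$$
\Psi(c')\le I_{c'}(\rho)=\Psi(c)+\frac{c'-c}2-\frac d2\ln\frac{c'}c .
$$

So $\Psi(c)-c/2$ is concave in $\ln c$, and $\Psi$ is locally Lipschitz. For almost every $c$,

$$
2\Psi'(c)=1-\frac dc=\int\phi\,dQ,\qquad\text{where }\phi(z)=\int(1-e^{-zr})\,dQ. \tag{E1}
$$

Taking $f=1$ and $f(r)=r$ in Eq. (C3) gives

$$
\int r\phi(r)\,dQ=\Big(1-\frac{c_*}c\Big)\mu_1, \tag{E2}
$$

$$
\mu_2=tc\,\mathbb E[xye^{-xy}]+t^2c\,\mathbb E[x^2e^{-xy}]. \tag{E3}
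$$

We use Chebyshev's inequality that an increasing and a decreasing function are negatively correlated, together with $tc\,\mathbb E[xe^{-xy}]=\mu_1$. Applied to $y$ under $Q$, it bounds the first term of Eq. (E3) by $\mu_1^2$. Applied to $x$ under the size-biased law $rQ(dr)/\mu_1$, it bounds the second by $t\mu_2$. Hence

$$
\mu_1^2\ge(1-t)\mu_2. \tag{E4}
$$

Since $\phi(r)/r$ decreases, the same inequality under the size-biased law gives $\mu_1\int r\phi\,dQ\le\mu_2\int\phi\,dQ$. Therefore

$$
2\Psi'(c)\ge\frac{\mu_1^2}{\mu_2}\Big(1-\frac{c_*}c\Big)\ge2(1-t)\Psi_0'(c).
$$

Integration from $c_*$ proves $\Psi\ge(1-t)\Psi_0$.

### 2. The optimal cost near the critical line

Let $c\downarrow c_*$. By Lemma 5 and Eq. (E2), every limit point of $Q$ satisfies $\mathbb E[x(1-e^{-xy})]=0$. Thus $Q\to\delta_0$, $\mu_1\to0$ and $V\to1$.

Equation (E4) gives $\mu_2=O(\mu_1^2)$. Equation (4) gives

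$$
V\mu_3\le t^3\left(c\mu_3+3c^2\mu_1\mu_2+c^3\mu_1^3\right).
$$

Since $ct^3\to t^2<1$, it follows that $\mu_3=O(\mu_1^3)$.

Expanding the exponentials in Eqs. (E1)–(E3) now yields

$$
2\Psi'\le\mu_1^2,\qquad1-\frac{c_*}c\ge\mu_2-O(\mu_1^4),\qquad(1-t)\mu_2\ge\mu_1^2-O(\mu_1^4).
$$

Hence $\Psi'\le(1-t+o(1))\Psi_0'$ almost everywhere, and $\Psi\sim(1-t)\Psi_0$.

### 3. The cost of degree constraints near the critical line

Put $\varepsilon=c-c_*$, so that $\Psi_0\sim\varepsilon^2/(4c_*)$. Let $p$ satisfy Eq. (6) and $\mathcal D(p)\le\Psi_0$. By Eq. (3), its mean is $d=c+O(\varepsilon)$, and

$$
\mathcal D(p)=D(p\Vert\mathrm{Po}(d))+\frac{(c-d)^2}{4c_*}+O(\varepsilon^3).
$$

The polynomial $\zeta(k)=k(k-1)-2dk+d^2$ is bounded below. Under $\mathrm{Po}(d)$ it has mean zero and variance $2d^2$, and it is uncorrelated with $k$. Equation (6) says that $\mathbb E_p\zeta\le-d(d-c_*)$. With $a=(d-c_*)_+/(2d)$, the Gibbs variational inequality gives

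$$
D(p\Vert\mathrm{Po}(d))\ge-a\,\mathbb E_p\zeta-\ln\mathbb E_{\mathrm{Po}(d)}e^{-a\zeta}\ge\tfrac14(d-c_*)_+^2-O(\varepsilon^3).
$$

The sum of the two quadratic terms is smallest at $d_0=c_*+\varepsilon/(1+c_*)$, where it equals $\varepsilon^2/[4(1+c_*)]$.

For the converse, fix $\alpha>0$ and define $\zeta$ with $d_0$. Take $p\propto\mathrm{Po}(d_0)e^{-a\zeta}$, where $a=(1+\alpha)(d_0-c_*)/(2d_0)$. Its mean is $d_0+O(\varepsilon^2)$, and

$$
\mathbb E_p[k(k-1)-c_*k]=-\alpha d_0(d_0-c_*)+O(\varepsilon^2)<0
$$

for small $\varepsilon$. Its cost is at most $(1+\alpha)^2\varepsilon^2/[4(1+c_*)]+O(\varepsilon^3)$. Thus

$$
\Psi_{\rm deg}\sim\frac{\varepsilon^2}{4(1+c_*)}\sim\frac{\Psi_0}{1+t}.
$$

### 4. Degree constraints are never optimal

Fix any $c>c_*$. Laws satisfying Eq. (6) have second moment at most $(c_*+1)^2$, and they form a closed set by Fatou's lemma. So some $p$ attains $\Psi_{\rm deg}$.

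This $p$ has full support. First, $p\ne\delta_0$, because mixing $\delta_0$ with a small weight $a$ of $\delta_1$ changes Eq. (3) by $\frac a2\ln a+O(a)<0$. Next, suppose that $p(k)=0$. Mix $p$ with a small weight $a$ of a law on $\{1,k\}$ that charges $k$ and satisfies Eq. (6). The constraint is preserved, while $\mathcal D$ decreases by order $a\ln(1/a)$, a contradiction.

If $\mathcal D$ were stationary at $p$ under all finitely supported perturbations of total mass zero, Eq. (3) would force $p=\mathrm{Po}(\sqrt{cd})$. Then $d=c$, contrary to Eq. (6). Hence there are $\alpha>0$ and a finitely supported perturbation $p_a=p+av$ such that

$$
\mathcal D(p_a)\le\Psi_{\rm deg}-\alpha a\qquad\text{for small }a>0 .
$$

Let $d$ now be the mean of $p_a$, and let $q(k)=(k+1)p_a(k+1)/d$. The mean $\bar k$ of $q$ is at most $c_*+O(a)$. We compensate for this possible excess by correlating neighboring degrees. Set

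$$
\pi(k,l)=q(k)q(l)\left[1-Caf(k)f(l)\right],\qquad f(k)=\mathbf 1_{\{k=0\}}-q(0),
$$

where $C$ is a constant. For small $a$, this is a symmetric probability law with marginals $q$.

Build a tree whose root degree has law $p_a$. Each child of a node of degree $k+1$ independently receives degree $l+1$ with probability $\pi(k,l)/q(k)$. The resulting law $\rho$ is the unimodular Galton–Watson tree built from $\rho_2$. The chain rule gives

$$
D(\rho_2\Vert\mathrm{Poi}(cq))=D(p_a\Vert\mathrm{Po}(c))+d\,D(\pi\Vert q\otimes q).
$$

Equation (C6), with $L=2$ and $\tau=q$, then yields

$$
I_c(\rho)=\mathcal D(p_a)+\frac d2D(\pi\Vert q\otimes q)\le\Psi_{\rm deg}-\alpha a+O(C^2a^2).
$$

A child of a node of degree at least two has on average $\bar k\,[1-Ca\,q(0)^2]$ children. As $p$ has full support, we can fix $C$ so that this is at most $c_*$ for all small $a$. Then $\mathbb E_\rho n_L=O(c_*^L)$, and Lemma 6 applies. For small $a$, it gives $\Psi\le I_c(\rho)<\Psi_{\rm deg}$. ∎
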